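# Sharp exact multipliers for the spherical constraint in Boolean quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick showed that dualizing the spherical constraint of a Boolean quadratic problem leaves no duality gap, in the limit where the multiplier $\alpha$ tends to $-\infty$. We prove that, for every feasible problem, the gap closes at an explicit finite multiplier. When the only constraints are the Boolean ones, it closes for $\alpha\le-2\lambda/n$, where $\lambda$ is the largest eigenvalue of the off-diagonal part of the cost matrix $Q$; the constant $2$ is best possible as $n\to\infty$. In the same case, every *local* maximizer of the Lagrangian has rank one as soon as $\alpha<0$ and $n|\alpha|\ge\max\{40,\,n^{1/6}+2\}\,\|Q\|_2$. The factor $n^{1/6}$ is optimal up to an additive constant.

**Keywords** SDP relaxation · Boolean quadratic optimization · Lagrangian duality · Exact penalty · Second-order conditions

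## 1 Introduction, motivations

A correlation matrix of order $n$ has rank one exactly when its Frobenius norm equals $n$. Malick [10] used this fact to gather the nonconvexity of a Boolean quadratic problem into a single "spherical" constraint. Its dualization gives a bound $v(\alpha)$ for each real $\alpha$, and $v(0)$ is the SDP bound. Positive multipliers lead to semidefinite least-squares problems, and have since been developed into practical bounding procedures [11,15].

The main theoretical result of [10] concerns negative multipliers: $v(\alpha)$ tends to the optimal value as $\alpha\to-\infty$ [10, Corollary 1]. No rate is given. Attainment of the limit is characterized in [10, Corollary 2], but not established. Moreover, for $\alpha<0$ the Lagrangian is a convex function to be maximized, so one also wants to know whether its local maximizers are Boolean. This paper gives sharp answers to these questions.

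- With Boolean constraints only, the gap closes at $\alpha=-2\lambda/n$. We determine asymptotically the worst-case gap at each multiplier $-t\lambda/n$, $t\ge0$ (Theorem 1).
- With arbitrary quadratic constraints, the dual of a feasible problem is always attained. Our multiplier depends on a margin of infeasibility, and is asymptotically optimal on a family of examples (Theorem 2).
- With Boolean constraints only, the worst-case value of $n|\alpha|/\|Q\|_2$ beyond which all local maximizers have rank one is $n^{1/6}+O(1)$ (Theorems 3 and 4).

The last item is our main result. Since $n|\alpha|\ge4\|Q\|_2$ already closes the gap, it shows that global and local exactness occur at different scales, $n^{-1}$ and $n^{-5/6}$.

The closest earlier results on global exactness concern another penalty, $\operatorname{trace}(X)-\lambda_{\max}(X)$. It is shown to be exact by means of error bounds in [2] for correlation matrices, in [13] for unconstrained binary polynomial programs, and in [14] for the quadratic assignment problem. The spherical penalty dominates a multiple of this one (see (3)). In the unconstrained case, the mere existence of a finite multiplier therefore follows from these works; what is new in that case is its sharp size (see Remark 1).

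On the local side, Felzenszwalb, Klivans and Paul [7, Proposition 19] show that the local maximizers of the Frobenius norm over correlation matrices have rank one. This is the case $Q=0$ of Theorem 3. A related penalty appears in oscillator Ising machines, where the stability of binary states has been studied as a function of its strength [3]. We do not know of an earlier local threshold for the spherical constraint with $Q\neq0$.

### 1.1 Boolean quadratic problems and their spherical dual

Let $n\ge2$. The space $\mathcal S_n$ of symmetric matrices carries the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; we use the same notation for rectangular matrices and vectors. Given $Q,Q_1,\dots,Q_m\in\mathcal S_n$, consider

$$
\begin{cases}\max\ x^\top Qx\\ x^\top Q_jx\ge0,\quad j=1,\dots,m\\ x\in\{-1,1\}^n.\end{cases}\tag{1}
$$

We assume throughout that (1) is feasible, and we denote its optimal value by $\mathrm{val}$. Set

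$$
\mathcal C=\{X\succeq0:\ X_{ii}=1\text{ for all }i\},\qquad \mathcal C'=\{X\in\mathcal C:\ \langle Q_j,X\rangle\ge0\text{ for all }j\},
$$

and $\Delta(X)=n^2-\|X\|^2$. On $\mathcal C$, the function $\Delta$ is nonnegative and vanishes exactly at the matrices $xx^\top$ with $x\in\{-1,1\}^n$ [10, Theorem 1]. The Lagrangian and the dual function are

$$
L(X,\alpha)=\langle Q,X\rangle+\frac\alpha2\Delta(X),\qquad v(\alpha)=\max_{X\in\mathcal C'}L(X,\alpha).\tag{2}
$$

The set of maximizers in (2) is $\mathcal X(\alpha)$. Weak duality gives $v(\alpha)\ge\mathrm{val}$ for all $\alpha$.

### 1.2 Further notation

For $A\in\mathcal S_n$, we write $\|A\|_2$ for the spectral norm, $\|A\|_\infty=\max_i\sum_j|A_{ij}|$, and $|A|_{\rm off}=\max_{i\ne j}|A_{ij}|$. Recall that $\|A\|_2\le\|A\|_\infty$. Entrywise products are denoted by $\circ$, and $t_+=\max\{t,0\}$. The matrix $Q^\circ$ is $Q$ with its diagonal replaced by zero, and

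$$\lambda=\lambda_{\max}(Q^\circ),\qquad\text{so that}\quad 0\le\lambda\le2\|Q\|_2 .$$

Let $s_1$ be the largest eigenvalue of $X\in\mathcal C$. Separating it from the others, we write $X=aa^\top+R$ with $R\succeq0$ and $\operatorname{trace}(R)=n-s_1$. In particular $|a_i|\le1$. Since $n\le\|X\|^2\le ns_1$, we have

$$
n(n-s_1)\le\Delta(X)\le n^2-n.\tag{3}
$$

## 2 Attainment of the dual

Both theorems of this section use the usual criterion for exact penalization.

**Lemma 1** (Exact multipliers) *Suppose that $\bar\mu\ge0$ satisfies*

$$
\langle Q,X\rangle-\mathrm{val}\le\frac{\bar\mu}2\Delta(X)\qquad\text{for all }X\in\mathcal C'.\tag{4}
$$

*Then $0\le v(\alpha)-\mathrm{val}\le\frac12(n^2-n)(\bar\mu+\alpha)_+$ for all $\alpha$. For $\alpha<-\bar\mu$, the set $\mathcal X(\alpha)$ consists exactly of the matrices $xx^\top$ with $x$ optimal in (1).*

*Proof* By (4), $L(X,\alpha)\le\mathrm{val}+\frac12(\bar\mu+\alpha)\Delta(X)$. The first claim follows from (3) and weak duality. If $\bar\mu+\alpha<0$, then $L(X,\alpha)=\mathrm{val}$ forces $\Delta(X)=0$, which gives the second. □

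### 2.1 Case of Boolean constraints only

The upper bound below uses the classical fact that a quadratic form with zero diagonal attains its maximum over the cube at a vertex (see e.g. [6]). The examples are in the spirit of the constructions showing that the SDP bound has an unbounded ratio to the optimum [1,9].

**Theorem 1** (Global threshold) *Let $m=0$. For all $\alpha\in\mathbb R$,*

$$
0\le v(\alpha)-\mathrm{val}\le(n-1)\Big(\lambda+\frac{n\alpha}2\Big)_+ .\tag{5}
$$

*Thus $v(\alpha)=\mathrm{val}$ for $\alpha\le-2\lambda/n$, and $\mathcal X(\alpha)=\{xx^\top: x\text{ optimal in (1)}\}$ for $\alpha<-2\lambda/n$. Moreover, for every fixed $t\ge0$,*

$$
\lim_{n\to\infty}\ \sup_{Q\in\mathcal S_n:\ \lambda=1}\ \frac{v(-t/n)-\mathrm{val}}n=\Big(1-\frac t2\Big)_+ .\tag{6}
$$

*In particular, the constant $2$ cannot be replaced by a smaller one valid for all $n$.*

*Proof* Write $X=aa^\top+R$ as in Sect. 1.2. The function $y\mapsto y^\top Q^\circ y$ is affine in each coordinate, so $\operatorname{trace}(Q)+a^\top Q^\circ a\le\mathrm{val}$. With (3), this gives

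$$
\langle Q,X\rangle\le\mathrm{val}+\langle Q^\circ,R\rangle\le\mathrm{val}+\lambda(n-s_1)\le\mathrm{val}+\frac\lambda n\Delta(X).
$$

Lemma 1 applies with $\bar\mu=2\lambda/n$. This proves everything except the lower bound in (6).

Fix an integer $r\ge2$. Choose a finite set $\{w_1,\dots,w_k\}$ of unit vectors of $\mathbb R^r$, invariant under permutations and sign changes of the coordinates, such that $\max_jw_j^\top z\ge\|z\|/2$ for all $z$. By invariance, $\sum_jw_jw_j^\top=(k/r)I$.

For large $n$, let $n'$ be the largest multiple of $k$ not exceeding $n$. Split $n'$ indices into $k$ classes of equal size, and let $V$ be the $n'\times r$ matrix whose rows in class $j$ equal $w_j^\top$. Then $\Pi=(r/n')VV^\top$ is the orthogonal projector onto the range of $V$. Let $P\succeq\Pi$ be the projector that averages a vector over each class. Set

$$
Q'=\Pi-k(P-\Pi)+dI,\qquad d=\frac{k(k-r)-r}{n'}=O(1/n).
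$$

This matrix has zero diagonal and largest eigenvalue $1+d$, and $\langle Q',VV^\top\rangle=(1+d)n'$.

Take $x\in\{-1,1\}^{n'}$ and write $\Pi x=Vz$. If $\|z\|\le4$, then $x^\top\Pi x\le16n'/r$. If $\|z\|>4$, the entries of $Vz$ exceed $2$ on some class, while those of $Px$ lie in $[-1,1]$. Hence

$$k\,x^\top(P-\Pi)x=k\|Px-Vz\|^2\ge n'\ge x^\top\Pi x.$$

In both cases, $x^\top Q'x\le16n'/r+dn'$.

Let $Q$ be $Q'/(1+d)$ bordered by zeros, and let $X$ be $VV^\top$ completed by an identity block. Then $\lambda=1$, $\mathrm{val}\le16n/r+O(1)$ and $L(X,-t/n)\ge n'-tn/2$. The lower limit in (6) is thus at least $1-t/2-16/r$. It is also nonnegative, and $r$ is arbitrary. □

*Remark 1* (Comparison with error bounds) Suppose that every $X\in\mathcal C$ is within Frobenius distance $c\,\Delta(X)$ of some $xx^\top$. The Lipschitz argument then gives (4) with $\bar\mu=2c\|Q^\circ\|$. The Gram matrix of $n-1$ equal unit vectors and one more at a small angle shows that $c\ge1/\sqrt{8n}$. This route therefore cannot give less than $\|Q^\circ\|/\sqrt{2n}$, whereas Theorem 1 gives $2\lambda/n\le2\|Q^\circ\|/n$. □

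### 2.2 Case of general constraints

With further constraints, rounding may destroy feasibility. The next lemma controls this.

**Lemma 2** (Rounding near the sphere) *If $X\in\mathcal C$ and $\Delta(X)\le n$, there is $x\in\{-1,1\}^n$ such that*

$$
\sum_{i,j}|X_{ij}-x_ix_j|\le\frac{\Delta(X)}{2-\Delta(X)/n}.
$$

*Proof* Write $X=aa^\top+R$, and $a_i=x_i\cos\theta_i$ with $x_i=\pm1$ and $\theta_i\in[0,\pi/2]$. Then $R_{ii}=\sin^2\theta_i$. For $i\ne j$, (3) gives $\sin^2\theta_i+\sin^2\theta_j\le\Delta(X)/n\le1$, hence $\theta_i+\theta_j\le\pi/2$. Since $|R_{ij}|\le\sin\theta_i\sin\theta_j$,

$$
x_ix_jX_{ij}\ge\cos(\theta_i+\theta_j)\ge\cos(\theta_i+\theta_j)\cos(\theta_i-\theta_j)=1-\sin^2\theta_i-\sin^2\theta_j\ge1-\frac{\Delta(X)}n .
$$

It follows that $1-X_{ij}^2\ge(2-\Delta(X)/n)\,|X_{ij}-x_ix_j|$. Sum over $i,j$. □

As (1) is feasible, a constraint with diagonal $Q_j$ holds on all of $\mathcal C$; we discard such constraints. We call $\delta\in\,]0,n]$ a *margin* if, for each infeasible $x\in\{-1,1\}^n$, there is $j$ such that

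$$x^\top Q_jx\le-\delta\,|Q_j|_{\rm off}.$$

A margin always exists, by finiteness. If the $Q_j$ have integer entries and $|Q_j|_{\rm off}\le H$, then $\delta=1/H$ is a margin.

**Theorem 2** (The dual is always attained) *Let $\delta$ be a margin, and let $G=v(0)-\mathrm{val}$ be the gap of the SDP relaxation. Set*

$$
\bar\mu=\max\Big\{2|Q|_{\rm off},\ G\Big(\frac1\delta+\frac1n\Big)\Big\}.
$$

*Then $v(\alpha)=\mathrm{val}$ for $\alpha\le-\bar\mu$, and $\mathcal X(\alpha)=\{xx^\top: x\text{ optimal in (1)}\}$ for $\alpha<-\bar\mu$.*

*Proof* We check (4). Set $\Delta_0=2/(1/\delta+1/n)\le n$ and let $X\in\mathcal C'$. If $\Delta(X)\ge\Delta_0$, then

$$\langle Q,X\rangle-\mathrm{val}\le G\le G\Delta(X)/\Delta_0\le\bar\mu\Delta(X)/2.$$

Otherwise, Lemma 2 provides $x$ such that $\sum_{i,j}|X_{ij}-x_ix_j|$ is less than $\delta$ and at most $\Delta(X)$. The matrix $X-xx^\top$ has zero diagonal, so $x^\top Q_jx>-\delta|Q_j|_{\rm off}$ for every $j$. Thus $x$ is feasible, and

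$$\langle Q,X\rangle-\mathrm{val}\le\langle Q,X-xx^\top\rangle\le|Q|_{\rm off}\,\Delta(X).\qquad\square$$

The equivalent conditions of [10, Corollary 2] therefore always hold. One may replace $G$ by any upper bound, for instance $2n^2|Q|_{\rm off}$.

*Example 1* (Sharpness of Theorem 2) Let $n$ be even and $0<\delta\le1$. Split the indices into two halves. Let $Q_{ij}=1$ if $i,j$ lie in different halves, and $Q_{ij}=0$ otherwise. Impose $-(x_i-x_j)^2\ge0$ within each half, together with

$$(n^2/2-\delta)x_1^2-x^\top Qx\ge0.$$

Then $\delta$ is a margin. The set $\mathcal C'$ consists of the matrices $X_\tau$ with entries $1$ within the halves and $\tau$ across, where $-1\le\tau\le\tau_0=1-2\delta/n^2$. We find $G=n^2-\delta$ and $\Delta(X_{\tau_0})<2\delta$. Hence $v(\alpha)>\mathrm{val}$ for $\alpha\ge-G/\delta$, while Theorem 2 gives $\bar\mu=(1+\delta/n)\,G/\delta$.

Note also that $X_{\tau_0}$ has rank two and is a strict local maximizer of $L(\cdot,\alpha)$ on $\mathcal C'$ for every $\alpha\le0$. The local result of the next section thus cannot extend to general constraints. □

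## 3 Local maximizers of the Lagrangian

From now on $m=0$ and $\mu=-\alpha>0$.

### 3.1 Optimality conditions

We use the factorization $X=VV^\top$ of Burer and Monteiro [5], where $V\in\mathbb R^{n\times p}$, $p\ge2$, has unit rows $v_i$. A matrix $Y\in\mathbb R^{n\times p}$ is *tangent* if each row $y_i$ is orthogonal to $v_i$. We call $V$ a *second-order point* if there is a diagonal matrix $\Lambda$, with entries $\Lambda_i$, such that $Z=\Lambda-Q-\mu X$ satisfies

$$
ZV=0,\tag{7}
$$

$$
\langle Z,YY^\top\rangle\ge\frac\mu2\|YV^\top+VY^\top\|^2\qquad\text{for all tangent }Y.\tag{8}
$$

If $X$ is a local maximizer of $L(\cdot,\alpha)$ on $\mathcal C$, then each such factor $V$ is a second-order point. Indeed, (7) is the Lagrange condition on the product of spheres. It implies

$$
L(X',\alpha)-L(X,\alpha)=-\langle Z,X'\rangle+\frac\mu2\|X'-X\|^2\qquad\text{for all }X'\in\mathcal C.\tag{9}
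$$

To obtain (8), take for $X'$ the Gram matrix of the normalized rows of $V+tY$, and let $t\to0$.

Conditions (7) and (8) are unchanged when $V$ is multiplied on the right by an orthogonal matrix. We may thus assume that $S=V^\top V$ is diagonal, with entries $s_1\ge\dots\ge s_p\ge0$. We set $\kappa=\mu n$.

### 3.2 A spectral gap

We first show that the top eigenvalue of $X$ is well separated from the others. The idea of averaging second-order conditions over a family of tangent directions comes from the analysis of low-rank SDP [4,12].

**Lemma 3** (Spectral gap) *If $\|Q\|_2\le1$ and $\kappa\ge40$, every second-order point satisfies $s_1-s_2\ge n/5$.*

*Proof* For $A\in\mathcal S_p$, set $d_i=v_i^\top Av_i$ and $y_i=Av_i-d_iv_i$. This $Y$ is tangent. By (7),

$$\langle Z,YY^\top\rangle=\sum_{i,j}Z_{ij}X_{ij}d_id_j.$$

The entry $(i,j)$ of $YV^\top+VY^\top$ is the scalar product of $A$ with

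$$v_iv_j^\top+v_jv_i^\top-X_{ij}(v_iv_i^\top+v_jv_j^\top),$$

a matrix of squared norm $2(1-X_{ij}^2)^2$.

Sum (8) as $A$ runs through an orthonormal basis of $\mathcal S_p$. The products $d_id_j$ add up to $X_{ij}^2$. Since $\langle Z,X\rangle=0$ and $X-X^{\circ3}$ has zero diagonal, we get

$$
\mu\sum_{i,j}(1-X_{ij}^2)^2\le\langle Z,X^{\circ3}\rangle=\langle Q+\mu X,\,X-X^{\circ3}\rangle .
$$

Both $X$ and $X^{\circ3}$ are positive semidefinite with trace $n$, so $\langle Q,X-X^{\circ3}\rangle\le2n$. With $\pi_k=n^{-2}\sum_{i,j}X_{ij}^k$, this yields

$$
1-3\pi_2+2\pi_4\le2/\kappa\le0.05.\tag{10}
$$

As $\pi_4\ge\pi_2^2$, we have $(1-\pi_2)(1-2\pi_2)\le0.05$. Hence $s_1/n\ge\pi_2>0.45$.

We need a second lower bound on $\pi_4$. Let $\sigma=(s_1+s_2)/n$, and write the first two coordinates of $v_i$ as $\rho_i(\cos\theta_i,\sin\theta_i)$. Use the Schur product theorem, then the identity $\cos^4\theta=\frac38+\frac12\cos2\theta+\frac18\cos4\theta$, whose terms are positive semidefinite kernels in $\theta=\theta_i-\theta_j$. This gives

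$$
n^2\pi_4\ge\sum_{i,j}\rho_i^4\rho_j^4\cos^4(\theta_i-\theta_j)\ge\frac38\Big(\sum_i\rho_i^4\Big)^2\ge\frac38\sigma^4n^2 .
$$

Suppose now that $s_1-s_2<n/5$. Then $0.7<\sigma\le1$ and $\pi_2\le\sigma^2/2+0.02+(1-\sigma)^2$. Consequently

$$
1-3\pi_2+2\pi_4\ge0.19-\tfrac34(1-\sigma)^3(3+\sigma)\ge0.19-3(0.3)^3>0.05,
$$

which contradicts (10). □

### 3.3 The rank-one threshold

**Theorem 3** (Local threshold) *Let $m=0$ and $\alpha<0$. Assume one of the following conditions:*

(i) $\ n|\alpha|\ge\max\{40,\ n^{1/6}+2\}\,\|Q\|_2$;

(ii) $\ n|\alpha|\ge40\,\|Q\|_\infty$.

*Then every second-order point, with any number $p\geq2$ of columns, has rank one. In particular, every local maximizer of $L(\cdot,\alpha)$ on $\mathcal C$ has the form $xx^\top$ with $x\in\{-1,1\}^n$.*

*Proof* After scaling $Q$ and $\alpha$, we have $\|Q\|_2\le1$ and $\kappa\ge40$. In addition, $\kappa\ge n^{1/6}+2$ in case (i), and $\|Q\|_\infty\le1$ in case (ii).

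Let $V=[a\ \ B]$ be a second-order point, where $a$ is the first column and $B$ has rows $b_i$. Set

$$
\beta_i=\|b_i\|^2=1-a_i^2,\qquad N=\sum_i\beta_i,\qquad K=\mu s_1,\qquad k=\mu s_2,\qquad\eta=\mu N .
$$

Thus $K=\kappa-\eta$ and $k\le\eta$. We assume that $V$ has rank at least two, that is $N>0$, and derive a contradiction.

*Step 1: consequences of the optimality conditions.* Equation (7) reads $\Lambda V-\mu VS=QV$. Its first column gives $(\Lambda_i-K)a_i=(Qa)_i$. In the remaining columns, row $i$ of the left-hand side has norm at least $(\Lambda_i-k)_+\|b_i\|$. Since $\|Q\|_2\le1$,

$$
\sum_i(K-\Lambda_i)^2a_i^2\le s_1,\qquad\sum_i(\Lambda_i-k)_+^2\,\beta_i\le N.\tag{11}
$$

Define the self-adjoint operator $\mathcal MY=(\Lambda-Q)Y-\mu YS$. Expanding the squares gives

$$
\langle Z,YY^\top\rangle-\frac\mu2\|YV^\top+VY^\top\|^2=\langle Y,\mathcal MY\rangle-\frac\mu2\|V^\top Y+Y^\top V\|^2 .
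$$

By (8), $\langle Y,\mathcal MY\rangle\ge0$ for every tangent $Y$. Set $\ell_i=\Lambda_i+1$. For any matrix $W$ with rows $(w_i,w_i')\in\mathbb R\times\mathbb R^{p-1}$,

$$
\langle W,\mathcal MW\rangle\le\sum_i\big[(\ell_i-K)w_i^2+\ell_i\|w_i'\|^2\big].\tag{12}
$$

The vector $t_i=(\beta_i,-a_ib_i)$ is orthogonal to $v_i$. Apply (12) to the tangent matrix whose $i$th row is $t_i$ and whose other rows vanish. We obtain $\ell_i\beta_i-K\beta_i^2\ge0$, that is,

$$
\ell_i\ge K\beta_i\qquad\text{whenever }\beta_i>0.\tag{13}
$$

*Step 2: $X$ is close to rank one.* By Lemma 3, $g=K-k\ge\kappa/5\ge8$. As $K\le5g$,

$$
\omega:=\frac K{(g-3)(g-2)^2}\le\frac29 .
$$

Let $T=\{i:\beta_i>0,\ \Lambda_i\le k+2\}$. The second inequality in (11) gives $\sum_{i\in T}\beta_i\ge3N/4$, so $T$ is nonempty. For $i\in T$, (13) yields

$$
\beta_i\le\frac{k+3}K,\qquad a_i^2\ge\frac{g-3}K,\qquad K-\Lambda_i\ge g-2 .
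$$

In particular, $(Qa)_i^2\ge1/\omega>1$. This is impossible when $\|Q\|_\infty\le1$, which settles case (ii).

We continue with case (i). The first inequality in (11) gives

$$
\frac34N\le\frac{k+3}{g-3}\sum_{i\in T}a_i^2\le\frac{(k+3)\,s_1}{(g-3)(g-2)^2}.
$$

Multiplying by $\mu$ and using $k\le\eta$, we find $\eta\le3\omega/(\frac34-\omega)<\frac32$. Therefore $g\ge\kappa-2\eta\ge\kappa-3$, and

$$
\kappa\omega\le\frac{\kappa^2}{(\kappa-6)(\kappa-5)^2}\le\frac1{25}.
$$

Using the bound on $\eta$ a second time, we obtain

$$
k\le\eta\le5\omega\le\frac1{5\kappa}.\tag{14}
$$

*Step 3: a collective direction.* Split the indices with $\beta_i>0$ into $J_-=\{i:\ell_i<K\}$ and $J_+=\{i:\ell_i\ge K\}$. By (13), $a_i\ne0$ on $J_-$. Let $Y$ be the tangent matrix with rows $t_i/a_i$ on $J_-$, rows $a_it_i$ on $J_+$, and zero rows elsewhere.

The operator $\mathcal M$ acts column by column and $\mathcal MV=0$, so $\mathcal M[0\ \ B]=0$. The matrix $W=Y+[0\ \ B]$ therefore satisfies

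$$\langle W,\mathcal MW\rangle=\langle Y,\mathcal MY\rangle\ge0.$$

Its rows are $(\beta_i/a_i,\,0)$ on $J_-$, $(a_i\beta_i,\,\beta_ib_i)$ on $J_+$, and zero elsewhere. With $\gamma_i=(K-\ell_i)_+$, inequality (12) gives

$$
\sum_{i\in J_-}\gamma_i\frac{\beta_i^2}{a_i^2}\le\sum_{i\in J_+}\ell_i\beta_i^2 .\tag{15}
$$

We bound the right-hand side from above. On $J_+$ we have $\Lambda_i\ge K-1$, hence $\ell_i\le K\Lambda_i^4/(K-1)^4$. By (11) and the triangle inequality, $\sum_{J_+}\Lambda_i^2\beta_i\le(1+k)^2N$. Thus

$$
\sum_{i\in J_+}\ell_i\beta_i^2\le\frac K{(K-1)^4}\Big(\sum_{i\in J_+}\Lambda_i^2\beta_i\Big)^2\le\frac{K(1+k)^4}{(K-1)^4}\,N^2 .\tag{16}
$$

We now bound the left-hand side from below. By (11), $\sum_{J_-}\gamma_i^2a_i^2\le n$. Also by (11), the mean of the $\ell_i$ with weights $\beta_i/N$ is at most $k+2$. The Cauchy–Schwarz inequality, followed by Jensen's inequality for $\ell\mapsto(K-\ell)_+^{3/2}$, gives

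$$
n\sum_{i\in J_-}\gamma_i\frac{\beta_i^2}{a_i^2}\ge\Big(\sum_i\gamma_i^{3/2}\beta_i\Big)^2\ge(K-k-2)^3N^2 .\tag{17}
$$

Combine (15)–(17) and cancel $N^2$. The arithmetic–geometric mean inequality gives $(K-1)^4\ge K(K-\frac43)^3$, so

$$
n^{1/3}\ge(K-k-2)\,\big(K-\tfrac43\big)\,(1+k)^{-4/3}.
$$

By (14), the three factors are respectively at least $(\kappa-2)(1-\eta)$, $\ (\kappa-2)(1+\frac3{5\kappa})$ and $1-\frac43\eta$. Hence

$$
n^{1/3}\ge(\kappa-2)^2\Big(1-\frac7{15\kappa}\Big)\Big(1+\frac3{5\kappa}\Big)>(\kappa-2)^2 .
$$

This contradicts $\kappa\ge n^{1/6}+2$. □

*Example 2* (Max-cut) Let $-Q$ be the adjacency matrix of a graph with maximum degree $d\ge1$. For $\alpha\le-2d/n$, the bound $v(\alpha)$ is exact. For $\alpha\le-40d/n$, every local maximizer of the Lagrangian is a cut matrix. □

*Remark 2* Adding a diagonal matrix to $Q$ changes $L(\cdot,\alpha)$ on $\mathcal C$ by a constant, so the norms in Theorem 3 may be minimized over such shifts. First-order conditions alone do not suffice: for $Q=0$, the matrix $V=I$ satisfies (7) for every $\alpha$. □

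## 4 Sharpness of the local threshold

We show that the term $n^{1/6}$ in Theorem 3 is necessary, with leading constant $1$.

### 4.1 A sufficient condition

The following form of the standard second-order sufficient condition allows for perturbations that increase the rank.

**Lemma 4** (Strict local maximizers) *Let $V$ have unit rows and full column rank, let $X=VV^\top$, and let $\Lambda$ be diagonal. Suppose that $Z=\Lambda-Q-\mu X$ is positive semidefinite, with kernel equal to the range of $V$. Suppose also that (8) holds strictly for every tangent $Y$ with $YV^\top+VY^\top\ne0$. Then $X$ is a strict local maximizer of $L(\cdot,\alpha)$ on $\mathcal C$.*

*Proof* Otherwise, there are $X_\nu\in\mathcal C$ with $\tau_\nu=\|X_\nu-X\|\to0$, $\tau_\nu>0$ and $L(X_\nu,\alpha)\ge L(X,\alpha)$. Set

$$
U_\nu=X_\nu V(V^\top X_\nu V)^{-1/2},\qquad Y_\nu=U_\nu-V,\qquad R_\nu=X_\nu-U_\nu U_\nu^\top .
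$$

The formula defining $U_\nu$ is smooth near $X$ and takes the value $V$ at $X$, so $Y_\nu=O(\tau_\nu)$. Moreover, $R_\nu\succeq0$ as a Schur complement, and $R_\nu V=0$. By (9),

$$
\langle Z,Y_\nu Y_\nu^\top\rangle+\langle Z,R_\nu\rangle\le\mu\tau_\nu^2/2 .
$$

Since $Z$ is positive definite on the orthogonal complement of the range of $V$, we get $R_\nu=O(\tau_\nu^2)$. Thus $X_\nu-X=Y_\nu V^\top+VY_\nu^\top+O(\tau_\nu^2)$.

A cluster point $Y$ of $Y_\nu/\tau_\nu$ is then tangent, because $X_\nu-X$ has zero diagonal. It satisfies $\|YV^\top+VY^\top\|=1$ and $\langle Z,YY^\top\rangle\le\mu/2$, a contradiction. □

### 4.2 A local maximizer of rank two

The construction follows the near-equality cases of (16) and (17). One vector is orthogonal to the dominant direction, and is held there by about $n^{2/3}$ slightly tilted vectors.

**Theorem 4** (The factor $n^{1/6}$ is optimal) *There is an absolute constant $C$ with the following property. For all sufficiently large $n$, there are a nonzero $Q\in\mathcal S_n$ and $\alpha<0$ with*

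$$
n|\alpha|\ge(n^{1/6}-C)\,\|Q\|_2
$$

*such that $L(\cdot,\alpha)$ has a strict local maximizer of rank two on $\mathcal C$.*

*Proof* Let $h$ be the largest even integer with $h^6\le n$. Set $\mu=(h-1)/n$ and $c=\sqrt{1-h^{-2}}$. All implied constants below are absolute.

*Step 1: the construction.* Split $\{2,\dots,n\}$ into two sets $E_+,E_-$ of size $h^4/2$ and a set $E_0$ of size $n_0=n-h^4-1$. Define $V=[a\ \ b]$ and $\Lambda$ by

| index $i$ | $1$ | $E_+$ | $E_-$ | $E_0$ |
|---|---|---|---|---|
| $v_i$ | $(0,1)$ | $(c,\,1/h)$ | $(c,\,-1/h)$ | $(1,0)$ |
| $\Lambda_i$ | $h$ | $0$ | $0$ | $K$ |

Here $K=\mu s_1$ and $k=\mu s_2$ as before, with

$$s_1=\|a\|^2=n-1-h^2,\qquad s_2=\|b\|^2=1+h^2.$$

Note that $a^\top b=0$, $K\le h-1$ and $k=O(h^{-3})$.

Let $e_1$ be the first basis vector, $f$ the indicator vector of $E_+\cup E_-$, and $\varepsilon$ the vector equal to $\pm1$ on $E_\pm$ and zero elsewhere. Thus $b=e_1+\varepsilon/h$. Let $P$ be the orthogonal projector onto $\{a,b\}^\perp$, and set

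$$
X=VV^\top,\qquad Z=P\Big(\Lambda+\frac2hI\Big)P,\qquad Q=\Lambda-\mu X-Z .
$$

Then $Z\succeq0$, and its kernel is the range of $V$.

*Step 2: the norm of $Q$.* We have

$$Qa=-Kcf,\qquad Qb=he_1-kb,\qquad PQP=-\frac2hP.$$

In particular, $Q\ne0$. Let $\hat a,\hat b$ be the normalized vectors $a,b$. Then $\hat a^\top Q\hat b=0$, while $\hat a^\top Q\hat a$ and $\hat b^\top Q\hat b$ are $O(1/h)$. The vectors $PQ\hat a$ and $PQ\hat b$ are orthogonal, and

$$
\|PQ\hat a\|^2\le\frac{(h-1)^2h^4}{h^6-1-h^2}\le1,\qquad\|PQ\hat b\|^2\le\frac{h^2}{1+h^2}\le1 .
$$

Hence $\|Q\|_2\le1+O(1/h)$. As $h>n^{1/6}-2$, the multiplier $\alpha=-\mu$ has the required size.

*Step 3: the second-order condition.* Tangent matrices have rows $y_i=\xi_i(-b_i,a_i)$ with $\xi\in\mathbb R^n$. Write $Z[u]=u^\top Zu$. The difference between the two sides of (8) is

$$
\mathcal H(\xi)=Z[\xi\circ a]+Z[\xi\circ b]-\mu\sum_{i<j}(1-X_{ij}^2)(\xi_i-\xi_j)^2 .
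$$

Adding a constant to all entries of $\xi$ does not change $\mathcal H$, and a constant $\xi$ gives $YV^\top+VY^\top=0$. By Lemma 4, it suffices to show that $\mathcal H(\xi)>0$ for nonconstant $\xi$.

The form $\mathcal H$ is invariant under permutations within $E_0$, $E_+$ and $E_-$. It is also invariant under the exchange of $E_+$ and $E_-$. Indeed, this exchange, combined with a sign change of the first coordinate, fixes $a$ and $\Lambda$ and sends $b$ to $-b$. The sign change has no effect on $\mathcal H$, since $Z[\xi\circ a]+Z[\xi\circ b]=\sum_{i,j}Z_{ij}X_{ij}\xi_i\xi_j$. Modulo constants, $\mathcal H$ is therefore the direct sum of its restrictions to the following four subspaces. We take $h$ large.

(a) *$\xi$ is supported in $E_0$ and has zero sum.* Then $V^\top Y=0$, so $\frac12\|YV^\top+VY^\top\|^2=\langle Y,YS\rangle$. We find $\mathcal H(\xi)=(K+2/h-k)\|\xi\|^2$, and the coefficient is positive.

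(b) *$\xi$ is supported in $E_+\cup E_-$ and has zero sum on each of the two sets.* Again $V^\top Y=0$, and

$$\mathcal H(\xi)=(2/h-K/h^2-kc^2)\|\xi\|^2.$$

The coefficient is at least $1/h-k>0$.

(c) *$\xi$ is a multiple of $\varepsilon$.* The first coordinate of $P\varepsilon$ is $-h^3/s_2$, so

$$Z[\varepsilon\circ a]=c^2Z[\varepsilon]\ge c^2h^7/s_2^2=h^3-O(h).$$

For $\xi=\varepsilon$, the negative term of $\mathcal H$ has modulus

$$
\mu\,(n_0h^2+c^2h^4+4c^2h^6)\le h^3-h^2+5h .
$$

Thus $\mathcal H(\varepsilon)\ge h^2-O(h)>0$.

(d) *$\xi=xf+ye_1$ with $x,y\in\mathbb R$.* Here $\xi\circ a=xcf$ and $\xi\circ b=xb+(y-x)e_1$. Since $\|Pf\|^2=h^4n_0/s_1$ and $P_{11}=h^2/(1+h^2)$,

$$
Z[\xi\circ a]\ge(2-o(1))\,h^3x^2,\qquad Z[\xi\circ b]\ge(h-O(1/h))\,(y-x)^2 .
$$

The negative term has modulus

$$
\mu\big[n_0h^2x^2+n_0y^2+c^2h^4(y-x)^2\big]\le h^3x^2+(h-1)y^2+\frac1h(y-x)^2 .
$$

Hence $\mathcal H(\xi)\ge q-(h-1)y^2$, where $q=\frac{h^3}2x^2+(h-\frac12)(y-x)^2$. By the Cauchy–Schwarz inequality,

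$$
(h-1)y^2\le(h-1)\Big(\frac2{h^3}+\frac1{h-1/2}\Big)\,q=\Big(1-\frac1{2h-1}+O(h^{-2})\Big)\,q .
$$

So $\mathcal H(\xi)>0$ unless $x=y=0$.

Lemma 4 now shows that $X$ is a strict local maximizer. □

## 5 Conclusion

The absence of a duality gap proved in [10] holds at a finite multiplier for every feasible Boolean quadratic problem. With Boolean constraints only, the dual bound is exact at $-2\lambda/n$. In that case, the worst-case size of the multiplier needed to make all local maximizers Boolean is $(n^{1/6}+O(1))\,\|Q\|_2/n$.

These results do not make the bound easy to compute: beyond the global threshold, evaluating $v(\alpha)$ amounts to finding the optimal value of (1), which is NP-hard [8]. A Boolean local maximizer need not be optimal either. What Theorem 3 guarantees is that an exact second-order point of the factorized Lagrangian needs no rounding, for any number of columns.

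We have not optimized the constant $40$, and it dominates $n^{1/6}+2$ for all $n$ below $3\cdot10^9$. For problems of practical size, the local threshold is therefore at most $40\|Q\|_2/n$. Its exact value for small $n$ remains to be determined.

## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. Invent. Math. **163**, 499–522 (2006)
2. Bi, S., Pan, S.: Error bounds for rank constrained optimization problems and applications. Oper. Res. Lett. **44**, 336–341 (2016)
3. Bashar, M.K., Lin, Z., Shukla, N.: Stability of oscillator Ising machines: not all solutions are created equal. arXiv:2301.07601 (2023)
4. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Commun. Pure Appl. Math. **73**, 581–608 (2020)
5. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
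6. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: Proc. 45th IEEE FOCS, pp. 54–60 (2004)
7. Felzenszwalb, P., Klivans, C., Paul, A.: Iterated linear optimization. arXiv:2012.02213 (2020)
8. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press, New York (1972)
9. Kashin, B.S., Szarek, S.J.: On the Gram matrices of systems of uniformly bounded functions. Proc. Steklov Inst. Math. **243**, 227–233 (2003)
10. Malick, J.: The spherical constraint in Boolean quadratic programs. J. Glob. Optim. **39**, 609–622 (2007)
11. Malick, J., Roupin, F.: On the bridge between combinatorial optimization and nonlinear optimization: a family of semidefinite bounds for 0-1 quadratic problems leading to quasi-Newton methods. Math. Program. **140**, 99–124 (2013)
12. Montanari, A.: A Grothendieck-type inequality for local maxima. arXiv:1603.04064 (2016)
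13. Qian, Y., Pan, S.: A relaxation approach to UBPPs based on equivalent DC penalized factorized matrix programs. arXiv:2004.12345 (2020)
14. Qian, Y., Pan, S., Bi, S., Qi, H.: Error bounds for rank-one DNN reformulation of QAP and DC exact penalty approach. arXiv:2403.11210 (2024)
15. Wang, P., Shen, C., van den Hengel, A.: A fast semidefinite approach to solving binary quadratic problems. arXiv:1304.0840 (2013)
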